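# ON THE SIZE OF K-WINNERS-TAKE-ALL CIRCUITS: THE MEDIAN WITH o(N log N) MONOTONE GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that for $4\le K\le N$ the $K$-th largest of $N$ real numbers is computed exactly by a feedforward circuit of $O(N\sqrt{\log K\,\log\log K})$ two-input minimum and maximum gates, with fan-out allowed. In particular, the majority function has monotone Boolean circuits of size $O(N\sqrt{\log N\,\log\log N})$. This breaks the $N\log N$ bound given by sorting networks. The wiring is obtained by probabilistic existence arguments, and the constants are very large.

## I - INTRODUCTION

The K-Winners-Take-All (KWTA) problem asks for the $K$ largest of $N$ real numbers. Majani, Erlanson and Abu-Mostafa solved it with a continuous Hopfield network (Majani-89). In their discussion they put the cost of finding one winner at about $N$, and that of finding $N/2$ winners at about $N\log N$. We ask whether this is the true price of building many winners out of contests with one winner. The only gates allowed are the winner, $\max(u,v)$, and the loser, $\min(u,v)$.

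For instance, when $N=3$ and $K=2$, the four gates of
$$\max\big(\min(u_1,u_2),\ \min(\max(u_1,u_2),u_3)\big)$$
return the second largest input. One comparison of each input with this value then identifies the winners. On inputs $0$ and $1$, such a circuit is a monotone Boolean circuit for the threshold function $T_K$, which tests whether at least $K$ inputs equal $1$.

The earlier results point to $N\log K$. Sorting networks give size $O(N\log N)$ (Ajtai-83), and $O(N\log K)$ for $T_K$ (see Kochol-89). A comparator network, in which values cannot be copied, needs at least $(N-K)\lceil\log_2(K+1)\rceil$ comparators (Alekseyev-69; Knuth-98, Section 5.3.4). Even with copying, a monotone circuit for all the thresholds at once needs $\Omega(N\log N)$ gates (Lamagna-74; see also Pippenger-76). Smaller circuits for related tasks use negation (Asharov-21, Koucký-21), or negative weights and an approximation error (Dutta-26). To our knowledge, no monotone circuit of size $o(N\log N)$ was known for majority.

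We show that $O(N\sqrt{\log K\log\log K})$ gates suffice. The input bits are first sorted in rows of length $2^{O(d)}$, at a cost of $O(d)$ gates per bit. We then give a step which removes ones from the rows, keeps an exact count of them, and leaves the rows sorted. It costs only $O(\log d)$ gates per bit, and on sparse inputs two such steps divide the number of nonempty rows by $2^{\Omega(d)}$. The total cost per bit is therefore $O(d+\log K\,\log d/d)$.

Three ingredients have precedents. Theorem 1 is a relative of the pseudo-complements of (Berkowitz-82). Theorem 2 is a monotone form of routing by repeated peeling in an expander (Pippenger-96). Sorted blocks are used to make control circuitry cheap in (Koucký-21). The new parts are Theorems 3 and 4.

Section II sets up monotone arithmetic, and Section III supplies three random wirings. Section IV constructs a routing network, which Section V turns into the counting step. Section VI assembles the circuit, and Section VII discusses its consequences and limits.

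## II - MONOTONE ARITHMETIC

A *circuit* consists of two-input AND and OR gates, and its size is the number of gates. Constant wires are allowed, since they can be eliminated at the end. We write $[P]$ for the truth value of $P$ and $x^+=\max(x,0)$. Logarithms are in base 2.

Sorting $n$ bits (Ajtai-83) and merging sorted lists of total length $n$ (Batcher-68) each take $O(n\log n)$ gates. Hence $T_K$ on $M$ inputs takes $O(M\log K)$ gates for $K\ge2$: sort blocks of $K$ bits and merge them one by one, keeping the top $K$ wires.

A *number* is an integer $x$ in a prescribed interval of length $W$, carried by the $W$ wires $[x\ge v]$. We call $W$ its range. Four operations are available.

- A fixed nondecreasing integer function of one number costs nothing, being a rewiring.
- The minimum or maximum of two numbers costs $O(W)$.
- *Gating* a number by a bit costs $O(W)$. Each wire is ANDed with the bit, so the number drops to its least allowed value when the bit is 0.
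- The sum of two numbers is a merge and costs $O(W\log W)$.

An *expression* is a straight-line program on integer variables and constants whose instructions are minimum, maximum, and addition of a constant. An empty maximum is $-\infty$ and is simplified away. The $k$-th largest of $n$ values is an expression of length $O(n^2)$.

Subtraction is not monotone, but the following case of it is.

**Theorem 1:** Let $\varphi$ be an expression of length $L$ in $y_1,\dots,y_Q$, with all variables and constants at most $W\ge2$ in absolute value. Let $\Sigma=\sum_j y_j$.

(a) If every $y_j$ changes by at most 1, then $\varphi(y)$ changes by at most 1.

(b) Both $\varphi(y)$ and $\Sigma-\varphi(y)$ are computed from the numbers $y_j$ by circuits of size $O\big((LQ)^{O(1)}W\log W\big)$.

**Proof of Theorem 1.**

Each instruction preserves (a). For (b), the number $\varphi(y)$ is computed directly. For its complement, start from $\Sigma-y_j=\sum_{k\ne j}y_k$ and from $\Sigma-c$ for each constant $c$. Then use
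$$\Sigma-\min(a,b)=\max(\Sigma-a,\Sigma-b),\qquad \Sigma-\max(a,b)=\min(\Sigma-a,\Sigma-b),$$
and $\Sigma-(a+c)=(\Sigma-a)-c$. All ranges are $O((L+Q)W)$. ∎

## III - THREE RANDOM WIRINGS

Given functions $\chi_1,\dots,\chi_J$ and a subset $S$ of their domain, a *collision in $S$* is a pair $(i,j)$ with $i\in S$ and $\chi_j(i)=\chi_j(i')$ for some other $i'\in S$.

**Lemma 1:** Let $s\ge2$, $A\ge1$, $Q\le s^A$ and $m\ge Js^3$ be integers. There are $J$ functions from $\{1,\dots,Q\}$ to $\{1,\dots,m\}$ such that every set $S$ with $|S|\le s$ has at most $2(A+2)|S|$ collisions.

**Proof of Lemma 1.**

Choose all values independently and uniformly. Fix $S$ of size $n$, and call $(i,j)$ a repeat if $\chi_j(i)=\chi_j(i')$ for a smaller $i'\in S$. There are at most twice as many collisions as repeats.

Given the earlier values, a pair is a repeat with probability at most $s/m$. There are at most $Js$ pairs. So the probability of $(A+2)n$ or more repeats is at most $(Js^2/m)^{(A+2)n}\le s^{-(A+2)n}$. The sum over all nonempty $S$ is at most $\sum_{n\ge1}s^{-2n}<1$. ∎

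**Lemma 2:** For all $n$ and $Q$ there is a $Q$-regular bipartite multigraph, with $n$ vertices on each side, in which any $v\le n/(32Q^2)$ vertices span at most $2v$ edges.

**Proof of Lemma 2.**

Take $Q$ independent random perfect matchings. The probability that some set of $v\ge1$ vertices spans $2v$ or more edges is at most
$$\binom{2n}{v}\binom{Qv}{2v}\Big(\frac vn\Big)^{2v}\le\Big(\frac{e^3Q^2v}{2n}\Big)^v<3^{-v}.$$
These bounds sum to less than 1. ∎

**Lemma 3:** For all large $B$ and all $n$ there are permutations $\pi_1,\dots,\pi_B$ of $\{1,\dots,n\}$ with the following property. For any $h_1,\dots,h_n\in\{0,\dots,B\}$ with mean $\bar h$, the integers $h'_v=\sum_{t=1}^B[h_{\pi_t(v)}\ge t]$ satisfy $\sum_v|h'_v-\bar h|\le 2nB^{2/3}$.

**Proof of Lemma 3.**

Choose the permutations independently at random, and fix $h$ and a set $V$. The sum $\sum_{v\in V}h'_v$ has mean $|V|\bar h$. It is a sum of $B$ independent hypergeometric variables, each with at most $n$ draws. By the bound for sampling without replacement (Hoeffding-63), it deviates from its mean by more than $nB^{2/3}$ with probability at most $2\exp(-2nB^{1/3})$.

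There are $(2B+2)^n$ pairs $(h,V)$, so for large $B$ some choice of permutations avoids all these deviations. Apply this to $V=\{v:h'_v>\bar h\}$ and to its complement. ∎

## IV - MONOTONE ROUTING

A monotone switch never closes again as the input grows, and a wire that has become 1 cannot be reused. We first route under these constraints at cost $\log s$, where $s$ bounds the number of active senders. We then reduce the cost to $\log\log s$ for senders arranged in sorted rows.

### IV-1. SWITCHING NETWORKS

Fix an integer *margin* $g\ge1$. A *switching network* is a directed acyclic graph with designated sources and outputs. Each source has an integer *level*. An edge may carry a *control*, which is an expression in the levels of the sources. An edge is *open* if it has no control or its control is nonnegative.

The *strength* of a path from a source is the minimum of the level of that source and the controls along the path. The level of any other node is the greatest strength of a path into it. A source $a$ is *isolated at* a node $o$ if some path from $a$ to $o$ has strength at least $0$, and every path from another source to $o$ has strength at most $-g$.

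Nodes of one network may serve as the sources of a second. If $a$ is isolated at such a node $n$, and $n$ is isolated at $o$ in the second network, then $a$ is isolated at $o$. Indeed, a path from another source either passes through $n$ or enters the second network elsewhere, and in both cases its strength is at most $-g$.

**Theorem 2:** Let $s\ge2$, $Q\le s^A$, $D=4(A+2)$ and $R=\lfloor\log s\rfloor+1$. There is a switching network with $Q$ sources, at most $(D+1)RQ$ edges and at most $D^2Rs^3$ outputs, with the following property. If at most $s$ sources have level at least $-Rg$, then every source of nonnegative level is isolated at some output.

**Proof of Theorem 2.**

Take $D$ functions with $Ds^3$ values from Lemma 1, and call their nonempty fibers *buckets*. Each source lies in $D$ buckets. In a set $S$ of at most $s$ sources, at most half of the members share all their buckets with other members, since there are at most $D|S|/2$ collisions.

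Let $\alpha_i^0$ be the level of source $i$, and define
$$c_i^r=g+\min_{\beta\ni i}\ \max_{j\in\beta,\,j\ne i}\alpha_j^r,\qquad \alpha_i^{r+1}=\min(\alpha_i^r,c_i^r),\tag{1}$$
where $\beta$ runs over buckets.

Let $U_r=\{i:\alpha_i^r\ge-(R-r)g\}$. A member of $U_{r+1}$ lies in $U_r$ and shares each of its buckets with another member of $U_r$. Thus $|U_{r+1}|\le|U_r|/2$, and $U_R$ is empty. If $\alpha_i^0\ge0$, the last $r$ with $\alpha_i^r\ge0$ therefore satisfies $r<R$ and $c_i^r<0$. For this $r$,
$$\text{some bucket }\beta\ni i\text{ has }\alpha_j^r<-g\text{ for all }j\in\beta,\ j\ne i.\tag{2}$$

The network has nodes $(i,r)$ for $0\le r<R$, with $(i,0)$ the source. The edge from $(i,r)$ to $(i,r+1)$ has control $c_i^r$, so $(i,r)$ has level $\alpha_i^r$. Uncontrolled edges join $(i,r)$ to the outputs $(\beta,r)$ with $\beta\ni i$. Statement (2) gives the isolation. ∎

### IV-2. ROUTING THE TOP OF EACH ROW

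From now on $s=2^d$, where $d$ is a large even integer.

**Theorem 3:** There are an absolute constant $c_0$ and an integer $J\le s^{c_0}$ such that the following holds for each fixed integer $A\ge18$, with $Q=s^A$. Some switching network has sources $(i,j)$, arranged in $Q$ rows of length $J$, and has $O(QJ\log d)$ edges and $O(s^{c_0})$ outputs. Its controls have length $Q^{O(1)}$ and constants at most $sg$. A source $(i,j)$ is isolated at some output whenever:

1. at most $s$ rows contain a source of level greater than $-sg$;
2. $(i,j)$ has nonnegative level;
3. every $(i,j')$ with $j'\ge j+2$ has level at most $-sg$.

The implied constant factors may depend on $A$, but not on $g$.

**Proof of Theorem 3.**

Put $s_0=s$ and $s_{\nu+1}=\lceil s_\nu^{2/3}\rceil$. Let $q$ be the first index with $s_q\le d^2$. Then $q=O(\log d)$ and $s_q\ge d$. Define
$$Q_\nu=s_\nu^{18},\qquad J_q=1,\quad J_\nu=q\,Q_{\nu+1}J_{\nu+1},\qquad G_q=(\lfloor\log s_q\rfloor+2)g,\quad G_\nu=(q+4)G_{\nu+1}.$$
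Since $\sum_\nu\log s_\nu=O(d)$, we have $J_0=s^{O(1)}$. Also $G_0\le sg$ for large $d$. The main step is the following lemma.

**Lemma 4:** For $0\le\nu\le q$ there is a switching network $\mathcal R_\nu$, with $Q_\nu$ rows of $J_\nu$ sources, that has the following property. Suppose that at most $s_\nu$ rows contain a source of level greater than $-G_\nu$. Then a source of nonnegative level is isolated at some output, provided all later sources in its row have level at most $-G_\nu$. The network $\mathcal R_0$ has $O(\log d)$ edges and $O(1/d)$ outputs per source.

**Proof of Lemma 4.**

For $\mathcal R_q$ use Theorem 2 with $A=18$. It has $O(\log d)$ edges and $O(1/d)$ outputs per source.

Let $\nu<q$, $k=s_{\nu+1}$ and $G=G_{\nu+1}\ge g$. Index the sources of row $i$ lexicographically by $(c,p,j)$, where $1\le c\le q$, $1\le p\le Q_{\nu+1}$ and $1\le j\le J_{\nu+1}$.

For large $d$ we have $qQ_{\nu+1}s_\nu^3\le s_\nu^{17}$. Lemma 1 therefore gives functions $\chi_{cp}$ on the rows, with $s_\nu^{17}$ values, such that each set $S$ of at most $s_\nu$ rows has at most $40|S|$ collisions.

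For a vector $v$ indexed by rows, put
$$\mu_{icp}(v)=\max\{v_{i'}:\ i'\ne i,\ \chi_{cp}(i')=\chi_{cp}(i)\}.$$
Let $a_i$ be the greatest level in row $i$. Let $\mu_i^*$ be the $k$-th largest of the values $\mu_{icp}(a)$ over all $(c,p)$, and put
$$\varphi_i=\min(a_i,\ \mu_i^*+2G).$$

Each row $i$ receives $q+1$ copies of $\mathcal R_{\nu+1}$, named $(i,1),\dots,(i,q+1)$. Their outputs are outputs of $\mathcal R_\nu$. Source $(c,p,j)$ of row $i$ has four outgoing edges:

| Type | Destination | Control |
|---|---|---|
| 1 | new output $(0,c,p,j,\chi_{cp}(i))$ | none |
| 2 | source $(p,j)$ of copy $(i,c)$ | $\mu_{icp}(a)+g$ |
| 3 | new output $(1,c,p,j,\chi_{cp}(i))$ | $\varphi_i+cG$ |
| 4 | source $(p,j)$ of copy $(i,c+1)$ | $\min(\varphi_i,\ \mu_{icp}(\varphi)+g)+cG$ |

The saving comes from the fact that edges of types 2 and 4 share the same copies, shifted by one.

Let source $(c,p,j)$ of row $i$ satisfy the hypotheses. There are two cases.

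*Case 1: $\varphi_i+cG<0$.* Since $a_i\ge0$, we have $\mu_i^*<-2G$. If $\mu_{icp}(a)\le-g$, the type 1 edge isolates our source. Otherwise its type 2 edge is open.

Every type 4 edge into copy $(i,c)$ has control at most $\varphi_i+(c-1)G<-G$. Hence our source is isolated at source $(p,j)$ of that copy, and the later sources in row $p$ of the copy have level at most $-G$.

A row $p'$ of the copy can contain a level greater than $-G$ only if $\mu_{icp'}(a)>-G-g\ge-2G$. This holds for fewer than $k$ values of $p'$. The induction hypothesis applies to the copy.

*Case 2: $\varphi_i+cG\ge0$.* If $\mu_{icp}(\varphi)+cG\le-g$, the type 3 edge isolates our source. Otherwise its type 4 edge is open.

Every type 2 edge into copy $(i,c+1)$ comes from a later source of row $i$, whose level is at most $-G$. Hence our source is isolated at source $(p,j)$ of that copy, and the later sources in row $p$ of the copy have level at most $-G$.

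To count the active rows of the copy, put
$$S_0=\{i':a_{i'}>-(q+4)G\},\qquad S_1=\{i':\varphi_{i'}>-(q+2)G\}.$$
Then $i\in S_1\subseteq S_0$ and $|S_0|\le s_\nu$. Each member of $S_1$ accounts for at least $k$ collisions in $S_0$, so $|S_1|\le40s_\nu/k$.

A row $p'$ of the copy can contain a level greater than $-G$ only if $\mu_{icp'}(\varphi)>-(q+2)G$. In that case $(i,(c,p'))$ is a collision in $S_1$. There are at most $1600s_\nu/k\le k$ such collisions. The induction hypothesis applies again.

In both cases, composition of isolation finishes the step. If $e_\nu$ and $o_\nu$ are the numbers of edges and outputs per source, then
$$e_\nu\le4+(1+1/q)e_{\nu+1},\qquad o_\nu\le2/s_\nu+(1+1/q)o_{\nu+1}.$$
Since $(1+1/q)^q<3$ and $s_\nu>d^2$ for $\nu<q$, we get $e_0=O(\log d)$ and $o_0=O(1/d)$. ∎

To finish Theorem 3, put $J=2J_0$ and divide the $Q$ rows into groups of $Q_0$. In each group, apply one copy of $\mathcal R_0$ to the sources with odd $j$ and another to those with even $j$. Lemma 4 isolates the given source at an output of its copy.

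For each parity and each output of $\mathcal R_0$, feed the $Q/Q_0$ instances of that output into a network of Theorem 2. At most $s$ of them have level greater than $-sg$, and $R=d+1<s$, so Theorem 2 applies. This last stage uses $O(d)$ edges for each of $O(QJ/d)$ nodes. It has $O(Q_0J_0\,ds^3)$ outputs, which is a power of $s$ independent of $A$, up to a constant factor.

Each control and each node level is obtained from earlier ones by $Q^{O(1)}$ instructions, with constants at most $sg$. There are $Q^{O(1)}$ of them, which bounds the length of the controls. ∎

## V - THE ABSORBER

The next circuit moves part of the total of $Q$ numbers into a short counter, without losing or duplicating a single unit.

**Theorem 4:** There are $Q,w=s^{O(1)}$ and a circuit of size $O(Qw\log d)$ with the following behavior. Its inputs are numbers $h_1,\dots,h_Q\in[0,w]$. Its outputs are numbers $h'_1,\dots,h'_Q\in[0,w]$ and a number $H\ge0$ of range $O(Qw/\sqrt s)$. For all inputs,
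$$H+\sum_ih'_i=\sum_ih_i,\qquad h'_i\le h_i.$$
If at most $\sqrt s/8$ inputs are nonzero, then every $h'_i$ is zero.

**Proof of Theorem 4.**

We describe the layout and then prove three lemmas. Let $Q=s^A$, and let $f\ge Q^2$ be a fixed power of $Q$. The constant $A$, and then that power, are chosen at the end. With $J$ from Theorem 3, put
$$g=f+3,\qquad \lambda=s^2g,\qquad b=J\lambda/\sqrt s,\qquad C=sfb/2,\qquad w=(f+2Q+1)(b+J\lambda).$$
Since $w\le4fJ\lambda$, we have $C\ge w\sqrt s/8$.

*Layout.* Call the wires of $h_i$ row $i$, and divide them, in order, into $b+J\lambda$ periods. A period has $f$ *plain* wires followed by $2Q+1$ *markers*, one of each color. The colors are $0$ and the pairs $(k,1),(k,2)$ for $1\le k\le Q$.

Let $x_i$ count the ones on the plain wires of row $i$, and let $y_i^\kappa$ count those on its markers of color $\kappa$. These are numbers, available at no cost, and
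$$fy_i^\kappa\le x_i\le f(y_i^\kappa+1),\qquad |y_i^\kappa-y_i^{\kappa'}|\le1.\tag{3}$$
Put
$$z_i=(x_i-fb)^+,\qquad \Sigma^\kappa=\sum_iy_i^\kappa,\qquad \Pi=\sum_i\min(x_i,fb)+\sum_\kappa\Sigma^\kappa.$$
Then $\sum_ih_i=\Pi+\sum_iz_i$. The number $\Pi$ has range $O(Qw/\sqrt s)$ and is computed by sorting its wires.

Call the input *light* if $\Pi<C$. A row with $y_i^\kappa\ge b/2$ contributes at least $fb/2$ to $\Pi$. Since $b/2\ge sg$, a light input satisfies, for every color $\kappa$,
$$\#\{i:\ y_i^\kappa-b>-sg\}\le s.\tag{4}$$
By (3), $z_i>0$ implies $y_i^\kappa\ge b$. So a light input has at most $s$ rows with $z_i>0$.

*Priorities.* Take the buckets of Theorem 2 on the set of rows. For each row $i$, run recursion (1) from the levels $\alpha_j^0=y_j^{(i,1)}-b$, which are read in a color reserved for $i$. Let $p_i$ be the number of $r\in\{0,\dots,R\}$ with $\alpha_i^r\ge0$ in that run. Define
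$$P_i=Qp_i+i,\qquad P_\beta=\max_{j\in\beta}P_j,\qquad e_i^\beta=[P_i>P_\beta].$$
The *priorities* $P_i$ are distinct. We also allow the symbol $\beta=*$, with $e_i^*=0$.

**Lemma 5:** The number $\Sigma^{(i,1)}-e_i^\beta$ is computed with $Q^{O(1)}f\log f$ gates. On a light input, every row $i$ with $z_i>0$ lies in a bucket $\beta$ with $P_\beta=P_i$.

**Proof of Lemma 5.**

For a fixed $v$, the bit $[P_i>v]$ is either constant or equal to $\min(1,(\alpha_i^r+1)^+)$ for some $r$. It is thus an expression in $y^{(i,1)}$, and Theorem 1 computes $\Sigma^{(i,1)}-[P_i>v]$. Gate this number by $[P_\beta\ge v]$ and take the maximum over $v$. The result is $\Sigma^{(i,1)}-e_i^\beta$.

Let the input be light and $z_i>0$. By (4), statement (2) holds in color $(i,1)$ with $r=p_i-1$. By (3) and Theorem 1(a), every other row $j$ of the bucket in (2) has $\alpha_j^r<0$ in its own color as well. Hence $p_j\le r<p_i$. ∎

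*The router.* Cut $z_i$ into $J$ *chunks*
$$z_{ij}=\min\big((z_i-(j-1)f\lambda)^+,\ f\lambda\big).$$
Use them as the sources of the network of Theorem 3, giving $(i,j)$ the level $y_i^0-b-(j-1)\lambda$. By (3), a chunk of negative level is zero.

Each other node carries the maximum of the numbers reaching it along open edges, or 0 if there are none. This takes $O(f\lambda)$ gates per edge, so $O(Qw\log d)$ gates in all, apart from the controls. Write $\sigma_o$ for the number at output $o$.

Suppose the input is light and $z_i>0$, and let $j$ be the last nonzero chunk of row $i$. The chunks $j'\ge j+2$ of that row have level at most $-\lambda\le-sg$. By (4) and Theorem 3, $(i,j)$ is isolated at some output.

For a nonempty set $I$ of rows, put
$$\Pi_I=\sum_{i\in I}\big(\Sigma^{(i,1)}+\Sigma^{(i,2)}\big),\qquad E_I^\beta=\Pi_I+\max_{i\in I}(z_i-e_i^\beta)^+.$$

**Lemma 6:** Given the router, a circuit of size $Q^{O(1)}f\log f+O(s^{2c_0}w\log w)$ outputs $E_I^\beta$ on every light input.

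**Proof of Lemma 6.**

Let $\rho_{ijo}(y^0)$ be the greatest strength of a path to $o$ from a source other than $(i,j)$. Computing it node by node shows that it is an expression of length $Q^{O(1)}$. We evaluate the same expression in color $(i,2)$ and define a penalty
$$\tau_{ijo}=\min\Big(f+1,\ \big(\rho_{ijo}(y^{(i,2)})+f+2\big)^+\Big).$$
Theorem 1 computes $\Sigma^{(i,2)}-\tau_{ijo}$, and Lemma 5 computes $\Sigma^{(i,1)}-e_i^\beta$. Adding these to the remaining terms of $\Pi_I$ and taking a maximum gives
$$F_{jo}=\max_{i\in I}\big(\Pi_I-e_i^\beta-\tau_{ijo}\big).$$
Altogether this costs $Q^{O(1)}f\log f$. The ranges are $Q^{O(1)}f$, which our choice of $f$ will make at most $w$.

Let $V_{jo}=(j-1)f\lambda+\sigma_o$ if $\sigma_o>0$, and $V_{jo}=0$ otherwise. Let $U=f\,(\max_{i\in I}y_i^0+1-b)^+$. Each is a nondecreasing function of one number. By (3),
$$\max_{i\in I}z_i\le U\le\max_{i\in I}z_i+f.$$
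We claim that on light inputs
$$E_I^\beta=\max\Big(\Pi_I,\ \max_{j,o}\big(F_{jo}+\min(U,V_{jo})\big)\Big).\tag{5}$$

Consider the term of the right side belonging to $i,j,o$. If $\tau_{ijo}=f+1$, it is at most $\Pi_I+\max_{k\in I}z_k-1\le E_I^\beta$.

Otherwise $\rho_{ijo}(y^{(i,2)})\le-2$, so $\rho_{ijo}(y^0)<0$ by Theorem 1(a). No nonzero chunk other than $(i,j)$ then has an open path to $o$. Thus $\sigma_o\le z_{ij}$ and $V_{jo}\le z_i$, and the term is at most $\Pi_I+z_i-e_i^\beta\le E_I^\beta$.

Conversely, let $i\in I$ have $z_i>0$. Take its last nonzero chunk $j$ and an output $o$ at which that chunk is isolated. Then $\sigma_o=z_{ij}$, so $V_{jo}=z_i\le U$. Also $\rho_{ijo}(y^{(i,2)})\le-g+1=-f-2$, so $\tau_{ijo}=0$. The term equals $\Pi_I+z_i-e_i^\beta$.

This proves (5), whose evaluation takes $O(s^{2c_0})$ operations on numbers of range $O(w)$. ∎

For $t\ge1$ define
$$L_\beta(t)=\Pi+\sum_i(z_i-e_i^\beta-t+1)^+.$$
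In particular, $L_*(1)=\sum_ih_i$.

**Lemma 7:** There is an absolute constant $c_1$, independent of $A$, such that the following holds. Given the router, a circuit of size
$$O(Qw)+Q^{O(1)}f\log f+O(s^{c_1}w\log w)$$
outputs, on every light input, the number $L_*(1)$ and all the bits $[L_\beta(t)>C]$, for every bucket $\beta$ and $1\le t\le w$.

**Proof of Lemma 7.**

Take $2(A+2)s+1$ functions on the rows, with $O(s^4)$ values, from Lemma 1. There are more functions than collisions in any set of at most $s$ rows, so one of them is injective on that set.

Let $\Pi_0=\min\big(C,\ \sum_i\min(x_i,fb)+\Sigma^0\big)$, computed by sorting with $O(Qw)$ gates. Put
$$S_n^\beta=\Pi_0+\max_\chi\ \max_{|\mathcal I|=n}\Big(\sum_{I\in\mathcal I}E_I^\beta+\sum_{I\notin\mathcal I}\Pi_I\Big).$$
Here $\chi$ runs over our functions, $I$ over the nonempty fibers of $\chi$, and $\mathcal I$ over sets of $n\ge0$ such fibers. The inner maxima, for all $n$, are computed by adding one fiber at a time and keeping the best sum for each cardinality.

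On a light input, $S_n^\beta-\Pi$ is a sum of the values $(z_i-e_i^\beta)^+$ over $n$ distinct rows. When $\chi$ is injective on $\{i:z_i>0\}$, any subset of those rows can be selected. Hence
$$L_\beta(t)=\max_n\big(S_n^\beta-n(t-1)\big).$$
Thus $L_*(1)=\max_nS_n^*$, and $[L_\beta(t)>C]$ is the OR over $n$ of the existing wires $[S_n^\beta>C+n(t-1)]$.

There are $O(s^3)$ buckets, $O(s)$ functions and $O(s^4)$ fibers per function, and every range is $O(s^4w)$. Together with Lemma 6, this gives the stated size. ∎

We can now define the outputs, using the circuit of Lemma 7 for the terms involving $L$:
$$[h'_i\ge t]=[z_i\ge t]\wedge\Big([\Pi\ge C]\vee\bigwedge_{\beta\ni i}[L_\beta(t)>C]\Big),\qquad H=\max\big(\Pi,\min(C,L_*(1))\big).\tag{6}$$
Each row lies in $D=O(1)$ buckets, so (6) costs $O(Qw)$ gates. Since $C\le Qfb$, the range of $H$ is $O(Qw/\sqrt s)$.

If the input is not light, then $h'_i=z_i$ and $H=\Pi$, whatever the circuit of Lemma 7 outputs. The total is conserved.

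Suppose the input is light. List the pairs $(i,t)$ with $1\le t\le z_i$ by decreasing $t$, and for equal $t$ by increasing $P_i$. The position of $(i,t)$ in this list is
$$\operatorname{pos}(i,t)=\sum_k\big(z_k-[P_k>P_i]-t+1\big)^+.$$
Every bucket $\beta\ni i$ has $P_\beta\ge P_i$, so $L_\beta(t)\ge\Pi+\operatorname{pos}(i,t)$. By Lemma 5, equality holds for one of them.

Therefore (6) keeps exactly the pairs with $\operatorname{pos}(i,t)>C-\Pi$. In each row these form an initial segment, so $h'_i$ is a number, and $h'_i\le z_i\le h_i$. Moreover,
$$\sum_ih'_i=\Big(\sum_ih_i-C\Big)^+,\qquad H=\min\Big(C,\sum_ih_i\Big).$$
The total is conserved again.

If at most $\sqrt s/8$ inputs are nonzero, then $\sum_ih_i\le C$. For a light input, the last display shows that all $h'_i$ vanish. Otherwise $\Pi=\sum_ih_i$, and all $z_i$ vanish.

It remains to fix the parameters. Including the controls of the router, which Theorem 1 computes, the size is
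$$O(Qw\log d)+O(s^{c_1}w\log w)+Q^{O(1)}f\log f,$$
with exponents that do not depend on $f$. Take an integer $A\ge\max(18,c_1+1)$. Then take $f$ to be a fixed power of $Q$ so large that the last term, and the ranges $Q^{O(1)}f$ in Lemma 6, are at most $f^2\le w$. Now $w=s^{O(1)}$, so $\log w=O(d)$ and the middle term is $O(Qw)$. ∎

## VI - THE KWTA CIRCUIT

Repeated absorption compresses a sparse input while preserving its number of ones.

**Theorem 5:** There is an absolute integer constant $c_2$ such that the following holds for $N\ge s^{c_2}$ and $K\ge s$. Some circuit with $N$ inputs has $O(N\log K/\sqrt s)$ outputs and size
$$O\Big(N\Big(d+\frac{\log K\,\log d}{d}\Big)\Big).$$
Whenever its input has at most $\min(K,N/s^{c_2})$ ones, its output has the same number of ones.

**Proof of Theorem 5.**

Choose $c_2$ with $s^{c_2}\ge32Q^3w$, and put $n=\lceil N/(Qw)\rceil$. Pad the input with zeros to $nQ$ rows of $w$ bits. Sort each row, at a total cost of $O(Nd)$. Identify the rows with the edges of the graph of Lemma 2.

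A *round* applies Theorem 4 to the $Q$ rows at each left vertex, and then to the updated rows at each right vertex. The wires of all the counters $H$ become outputs. A round costs $O(N\log d)$ gates and creates $O(N/\sqrt s)$ outputs. The total number of ones in rows and counters never changes.

Suppose that $k\le n/(32Q^2)$ rows are nonempty at the start of a round, as is true initially. An empty row stays empty. A row can survive the round only if each of its endpoints meets more than $\sqrt s/8$ of these $k$ rows. There are at most $16k/\sqrt s\le k$ such vertices. By Lemma 2, at most $32k/\sqrt s$ rows survive.

Initially $k\le K$, so all rows are empty after $O(\log K/d)$ rounds. ∎

We can now state the main result.

**Theorem 6:** For $4\le K\le N$, the function $T_K$ on $N$ inputs has a monotone circuit of size
$$O\big(N\sqrt{\log K\,\log\log K}\big).$$
With AND read as minimum and OR as maximum, the same circuit returns the $K$-th largest of any $N$ real numbers.

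**Proof of Theorem 6.**

For bounded $K$, use the circuit of Section II. For large $K$, let $d$ be an even integer nearest to $\sqrt{\log K\log\log K}$, and put $B=(3s^{c_2})^3$. Then $B\le K$. Since the circuit is monotone, it suffices to make it correct on inputs with $K-1$ or $K$ ones.

Pad the input with zeros to $N'=nB\le2N$ bits, where $n=\lceil N/B\rceil$, and sort each of the $n$ blocks of $B$ bits. Form a new block $v$ from the $t$-th wire of old block $\pi_t(v)$, for $1\le t\le B$, with the permutations of Lemma 3. Sort the new blocks. This costs $O(Nd)$ gates.

Let $t_0=\lfloor K/n\rfloor$. Call the first $t_0$ wires of each new block *high* and the others *low*. The mean number of ones per block is within 1 of $t_0$. By Lemma 3, the zeros on high wires and the ones on low wires number at most
$$2nB^{2/3}+n\le3N'B^{-1/3}=N'/s^{c_2}$$
together. There are also at most $K$ ones on low wires, and at most $nt_0\le K$ zeros on high wires.

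Apply Theorem 5 to the low wires, padded with zeros to length $N'$. If $t_0\ge1$, apply the dual circuit to the high wires, padded with ones. The dual exchanges AND with OR and 0 with 1, so it preserves the number of zeros.

We now have $M=O(N\log K/\sqrt s)$ wires. Their number of ones equals that of the input plus a known constant, so one threshold of these wires gives the answer. If $t_0=0$, that threshold is $T_K$. If $t_0\ge1$, then $N\le KB\le K^2$, and we may sort all $M$ wires. In both cases the cost is $O(M\log K)=O(N)$, because $\sqrt s\ge\log^2K$ for large $K$.

The total size is $O(N(d+\log K\log d/d))=O(Nd)$.

Finally, eliminate the constant wires. For each real $t$, the map $u\mapsto[u>t]$ turns minimum into AND and maximum into OR. The real circuit's output therefore exceeds $t$ exactly when at least $K$ inputs do, and so it is the $K$-th largest input. ∎

## VII - DISCUSSION

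Taking $K=\lceil N/2\rceil$ gives circuits of size $O(N\sqrt{\log N\log\log N})$ for the median and for majority. By the lower bounds quoted in Section I, finding the median with minimum and maximum gates is asymptotically cheaper than sorting with them. It is also asymptotically cheaper than finding the median with any comparator network. The only resource added to a comparator network is the copying of values.

To obtain the output convention of (Majani-89) for $4\le K<N$, compute the $K$-th and $(K+1)$-st largest inputs $u_{(K)}$ and $u_{(K+1)}$. Then add one linear output $2u_i-u_{(K)}-u_{(K+1)}$ for each input. Whenever $u_{(K)}>u_{(K+1)}$, exactly the $K$ winners are positive and all other outputs are negative. Every unit has bounded fan-in, so Theorem 6 bounds the number of connections too.

The result is asymptotic, and we make no claim for practical sizes or for depth. It concerns feedforward circuits, so it is separate from the $O(N)$ connections that (Majani-89) achieves with feedback and summation. We prove no lower bound. The square root arises from balancing the initial sorting against the number of rounds, and we do not know whether it can be improved.

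## VIII - CONCLUSION

The $N\log N$ cost of selecting $N/2$ winners is not forced by monotonicity. Once short rows have been sorted, their order lets the same routing hardware serve several purposes, and a thin set of marker wires supplies the few subtractions needed to keep an exact count. The $K$-th largest of $N$ real numbers is then obtained from $O(N\sqrt{\log K\log\log K})$ contests between two values.
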